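# A direct stability proof for the robust anti-Hebbian neuron

Claude

*Autonomous unpublished manuscript*

## Abstract

A hyperplane can be fitted to data with outliers by a single nonlinear neuron with constrained anti-Hebbian learning. The main theorem on this method, due to Oja and Wang, concerns inputs with independent elements. It gives two moment inequalities under which a coordinate direction is an asymptotically stable point of the averaged learning rule. The original proof linearizes the rule and solves the eigenvalue problem of the resulting matrix.

A shorter proof is given here. One weight is replaced by the error in the norm constraint, and a sum of squares is differentiated once. The two inequalities then appear as the signs of its coefficients. No Jacobian matrix, eigenvalues, or stability theorem are needed. The same identity also handles the hard-limiting neuron and inputs of infinite variance.

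# 1 Introduction

Fitting a hyperplane in the total least squares (TLS) sense amounts to finding the direction in which the data vary least. Xu, Oja and Suen [10] and Oja [6] showed how a linear neuron can learn this direction, the minor component. To reduce the influence of outliers, Oja and Wang [8] replaced the squared distance by a more general criterion, which makes the neuron nonlinear. Their Theorem 1 gives conditions under which a coordinate axis attracts its weight vector.

The proof in [8] expands the whole vector field around a stationary point and collects the linear terms into a matrix. Two lemmas evaluate the moments in this matrix, its eigenvalues are computed, and the principle of linearized stability is invoked. Related local expansions are standard in independent component analysis; see Hyvärinen and Oja [2], Wei [9], and recently Forré [1]. Those works treat other algorithms, and we know of no proof of the theorem of [8] besides the original one.

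In this paper, we prove the theorem by Lyapunov's direct method [3], writing out the little that is needed of it. Two ingredients come from [8]. One is the factorization of moments by independence. The other is the equation for the norm of the weight vector, which is used there for a separate lemma on normalization. Both are derived again below. The squared constraint error is also a familiar Lyapunov function for convergence to a constraint set; Lipshutz and Lipshutz [4] give a recent example. Our observation is that the norm equation can replace the equation of the dominant weight, after which no matrix calculation remains.

Section 2 recalls the learning rule. Section 3 explains the idea and states the results, Section 4 gives a numerical example, and Section 5 concludes. The complete proof of the main theorem is section A1 of the Appendix, which is independent of sections A2 and A3.

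# 2 The robust fitting criterion

Let $\mathbf{x}$ be a zero-mean random vector in $\mathbb{R}^n$. In robust TLS fitting, $E\{f(\mathbf{w}^T\mathbf{x})\}$ is minimized over unit vectors $\mathbf{w}$, where $f(y)$ is even and increases with $|y|$. With $g=f'$ and $y_k=\mathbf{w}_k^T\mathbf{x}_k$, the learning rule of [8] is

$$\mathbf{w}_{k+1}=\mathbf{w}_k-\alpha_k\left[g(y_k)\mathbf{x}_k-\left(g(y_k)y_k+1-\|\mathbf{w}_k\|^2\right)\mathbf{w}_k\right]. \tag{1}$$

Averaging over the input, as in [7], gives the differential equation

$$d\mathbf{z}/dt=\lambda(\mathbf{z})\mathbf{z}-\mathbf{G}(\mathbf{z}), \tag{2}$$

where

$$\mathbf{G}(\mathbf{z})=E\{g(\mathbf{z}^T\mathbf{x})\mathbf{x}\},\qquad \lambda(\mathbf{z})=\mathbf{z}^T\mathbf{G}(\mathbf{z})+1-\|\mathbf{z}\|^2. \tag{3}$$

This is eq. (24) of [8], the equation to which the theorem refers. As in [8], it is understood to have solutions, for which continuity of $\mathbf{G}$ is enough. Their uniqueness will not be used.

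# 3 Stability analysis of the nonlinear neuron

Fix an index $i$, let $\mathbf{e}_i$ be the $i$-th coordinate vector, and denote

$$\mu=E\{g(x_i)x_i\},\qquad \gamma=E\{g'(x_i)\},\qquad \sigma_j^2=E\{x_j^2\}. \tag{4}$$

## 3.1 The constraint error as a coordinate

Linearizing eq. (2) at $\mathbf{e}_i$ is laborious because of the $i$-th equation. There $\lambda$ multiplies $z_i\approx1$, so $\lambda$ has to be expanded. In all the other equations it multiplies a small quantity, and only its limiting value matters.

We therefore follow the constraint error $s=\|\mathbf{z}\|^2-1$ instead of $z_i$. It satisfies $ds/dt=2(\lambda-1)s$ exactly, so $\lambda$ now multiplies a small quantity in every equation. Neither $\lambda$ nor $G_i$ has to be differentiated.

## 3.2 Convergence to a coordinate direction

The theorem of [8] leaves its regularity assumptions implicit. Its proof takes the moments (4) to be finite and differentiates $\mathbf{G}$ under the expectation:

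$$\mathbf{G}(\mathbf{e}_i+\mathbf{h})=E\{g(x_i)\mathbf{x}\}+E\{g'(x_i)(\mathbf{h}^T\mathbf{x})\mathbf{x}\}+o(\|\mathbf{h}\|). \tag{5}$$

We assume the same, except that [8] uses the stronger remainder $O(\|\mathbf{h}\|^2)$. By dominated convergence, (5) holds for instance when $g$ has a bounded derivative and the variances are finite.

*Theorem 1 (Oja and Wang).* Let the elements of $\mathbf{x}$ be independent with zero means, and let (5) hold. If

$$\mu<1 \tag{6}$$

and

$$\mu<\gamma\sigma_j^2\quad\text{for all } j\neq i, \tag{7}$$

then $\mathbf{e}_i$ is an asymptotically stable stationary point of eq. (2). Solutions starting near $\mathbf{e}_i$ converge to it exponentially.

The proof is in the Appendix, section A1.

In [8], condition (7) is printed as $\mu/\gamma<\sigma_j^2$, while the proof uses the form (7). The two agree when $\gamma>0$, as for linear and sigmoidal neurons. The quotient is undefined when $\gamma=0$, and section A3 shows that the printed version is false when $\gamma<0$. Thus no valid case is lost by writing the condition as (7).

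## 3.3 Special nonlinearities

For $g(y)=y$, conditions (6) and (7) say that $x_i$ has the strictly smallest variance and that this variance is below one. This is the ordinary minor component.

Two other cases of interest lie outside assumption (5). The first is the hard limiter $g(y)=\operatorname{sign}(y)$, whose stability is discussed in [8] only informally, as a limit of steep sigmoids. (The extrema of the corresponding criterion $E\{|\mathbf{w}^T\mathbf{x}|\}$ were related to independent components by Martín-Clemente and Zarzoso [5].) The second is impulsive noise of infinite variance. Our argument needs only a one-sided bound on $\mathbf{G}$, so it extends to both.

*Theorem 2.* Let the elements of $\mathbf{x}$ be independent with zero means and possibly infinite variances. Assume one of the following:

1. $g(y)=\tanh(\beta y)$ with $\beta>0$, and $\gamma=E\{g'(x_i)\}$.
2. $g(y)=\operatorname{sign}(y)$, the element $x_i$ has a density $p$ that is continuous and positive at the origin, and $\gamma=2p(0)$.

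Then (6) and (7) imply the conclusions of Theorem 1.

The proof is in section A2.

# 4 A numerical example

Consider a symmetric version of the two-dimensional example in [8]. Let $x_1$ be uniform on $[-1,1]$, so that $\sigma_1^2=1/3$. Let $x_2$ be independent of $x_1$ and uniform on the union of $[-0.5,0.5]$ and two intervals of length $0.1$ centered at $\pm r$, where $r>0.55$. Its density on this set is $5/6$. We ask how far the outliers can be moved while $\mathbf{e}_2$ satisfies the stability conditions.

For the linear neuron, the conditions reduce to $\sigma_2^2<1/3$. This means $r^2<19/12-1/1200$, so the threshold is about $1.26$.

For the hard limiter, $\mu=\frac56\left(\frac14+\frac r5\right)$ and $\gamma\sigma_1^2=5/9$. Theorem 2 gives stability for $r<25/12\approx2.08$. These values are close to the thresholds $1.2$ and $2$ reported in [8] for the linear and the steep sigmoidal neuron.

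# 5 Conclusions

The stability theorem of Oja and Wang follows from the time derivative of one sum of squares. Of the original proof, only the evaluation of moments by independence is retained. The expansion of the multiplier, the stability matrix, its eigenvalue problem, and the linearization theorem all drop out. Each condition also has a visible role: (6) contracts the constraint error, and (7) contracts the weights off the axis. As in [8], the results are local and concern the averaged equation.

# Appendix

**A1. Proof of Theorem 1.** For $j\ne i$, the element $x_j$ has zero mean and is independent of all the others. In the $j$-th component of (5), only the term containing $x_j^2$ therefore survives:

$$G_j(\mathbf{z})=\gamma\sigma_j^2z_j+o(\|\mathbf{z}-\mathbf{e}_i\|). \tag{8}$$

In particular $\mathbf{G}(\mathbf{e}_i)=\mu\mathbf{e}_i$ and $\lambda(\mathbf{e}_i)=\mu$, so $\mathbf{e}_i$ is stationary. Put

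$$s=\|\mathbf{z}\|^2-1,\qquad \mathbf{v}=\mathbf{z}-z_i\mathbf{e}_i,\qquad V=\tfrac12s^2+\|\mathbf{v}\|^2.$$

For $\|\mathbf{z}-\mathbf{e}_i\|\le1$ we have $|z_i-1|\le|z_i^2-1|=\left|s-\|\mathbf{v}\|^2\right|\le|s|+\|\mathbf{v}\|$, and hence

$$\|\mathbf{z}-\mathbf{e}_i\|^2\le4V. \tag{9}$$

By (2) and (3), $\frac12\,ds/dt=\lambda(1+s)-(\lambda+s)=(\lambda-1)s$. This gives the exact identity

$$\tfrac12\,dV/dt=(\lambda-1)s^2+\lambda\|\mathbf{v}\|^2-\mathbf{v}^T\mathbf{G}(\mathbf{z}). \tag{10}$$

As $\mathbf{z}\to\mathbf{e}_i$ we have $\lambda\to\mu$, so (8) and (9) turn this into

$$\tfrac12\,dV/dt=(\mu-1)s^2+\sum_{j\ne i}(\mu-\gamma\sigma_j^2)z_j^2+o(V). \tag{11}$$

Conditions (6) and (7) say that all these coefficients are negative. Hence $dV/dt\le-cV$ for some $c>0$ in some ball $\|\mathbf{z}-\mathbf{e}_i\|\le\rho\le1$. As long as a solution stays in this ball, (9) yields

$$\|\mathbf{z}(t)-\mathbf{e}_i\|^2\le4V(\mathbf{z}(0))\,e^{-ct}. \tag{12}$$

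Since $V(\mathbf{z}(0))\to0$ as $\mathbf{z}(0)\to\mathbf{e}_i$, a solution starting close enough to $\mathbf{e}_i$ never reaches the boundary of the ball. Then (12) holds for all $t\ge0$, which proves both stability and exponential convergence. ∎

**A2. Proof of Theorem 2.** The function $\mathbf{G}$ is continuous near $\mathbf{e}_i$ by dominated convergence with the bound $\|\mathbf{x}\|$. In case 2 this uses the fact that $\mathbf{z}^T\mathbf{x}\neq0$ almost surely when $z_i\ne0$. Independence again gives $\mathbf{G}(\mathbf{e}_i)=\mu\mathbf{e}_i$, so $\mathbf{e}_i$ is stationary and $\lambda\to\mu$ there.

Relations (9) and (10) did not use (5). It is therefore enough to find $b>\mu$ such that

$$\mathbf{v}^T\mathbf{G}(\mathbf{z})\ge b\|\mathbf{v}\|^2 \tag{13}$$

near $\mathbf{e}_i$. Then (6) and (10) give $dV/dt\le-cV$ near $\mathbf{e}_i$, and the proof ends as in section A1.

Let $\varphi(a,u)=E\{g(ax_i+u)-g(ax_i)\}$. Because $g$ is nondecreasing, $u\varphi(a,u)\ge0$. For $a>0$ and $u\ne0$, the quotient $\varphi(a,u)/u$ equals

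$$\int_0^1E\{g'(ax_i+\theta u)\}\,d\theta\qquad\text{or}\qquad\frac2u\int_{-u/a}^0p(y)\,dy$$

in cases 1 and 2, respectively. In both cases it tends to $\gamma>0$ as $(a,u)\to(1,0)$.

Let $A$ be the event that $|x_j|\le M$ for all $j\ne i$. The elements $x_j$ remain independent given $A$. As $M\to\infty$, we have $P(A)\to1$ and $\operatorname{Var}(x_j\mid A)\to\sigma_j^2$, also when $\sigma_j^2=\infty$. By (7), we can therefore fix $M$, $\gamma_0\in(0,\gamma)$ and $b>\mu$ so that

$$\gamma_0P(A)\operatorname{Var}(x_j\mid A)\ge b\quad\text{for all } j\ne i.$$

The variable $\xi=\mathbf{v}^T\mathbf{x}$ has zero mean and is independent of $x_i$, and $|\xi|\le M\sqrt n\,\|\mathbf{v}\|$ on $A$. For $\mathbf{z}$ close enough to $\mathbf{e}_i$, it follows that

$$\mathbf{v}^T\mathbf{G}(\mathbf{z})=E\{\xi\varphi(z_i,\xi)\}\ge\gamma_0E\{\xi^21_A\}\ge\gamma_0P(A)\operatorname{Var}(\xi\mid A)\ge b\|\mathbf{v}\|^2.$$

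This is (13). ∎

**A3. The sign of $\gamma$.** In the setting of [8], the variances are nonzero, and $\mu\ge0$ because $f$ increases with $|y|$. Let the elements of $\mathbf{x}$ be independent with zero means, let (5) hold, and suppose that $n\ge2$ and $\gamma<0$. The printed condition $\mu/\gamma<\sigma_j^2$ is then automatically true, but $\mathbf{e}_i$ is unstable.

To see this, start on the unit sphere at a point other than $\mathbf{e}_i$ but arbitrarily close to it. Since $ds/dt=2(\lambda-1)s$, the solution keeps $s=0$. Every coefficient $\mu-\gamma\sigma_j^2$ in (11) is positive, so $dV/dt\ge cV$ with $c>0$ in a fixed ball around $\mathbf{e}_i$. As $V$ is bounded in that ball, the solution must leave it.

This case does occur. Take $g(y)=y/(1+y^2)$, with $x_1$ uniform on $\{2\le|y|\le3\}$ and $x_2$ independent and uniform on $[-1,1]$. For $i=1$,

$$\mu=E\left\{\frac{x_1^2}{1+x_1^2}\right\}\in(0,1),\qquad\gamma=E\left\{\frac{1-x_1^2}{(1+x_1^2)^2}\right\}<0.$$

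Both printed conditions of [8] hold, yet $\mathbf{e}_1$ is unstable. The second condition must therefore be read in the form (7).
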